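\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{Hyper-Systolic Computing by Overtaking:\\
A Short Proof for the Regular Base}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the main theorem of Lippert, Seyfried, Bode and
Schilling. On a ring of $p\le 2K^2+1$ processors that admits cyclic shifts
by $\pm1$ and $\pm K$, all symmetric or antisymmetric pair interactions of
$n$ elements can be summed with $2(2K-1)$ shifts and $n(n-1)/2$
evaluations. For $p=n$ and the least such $K$, this means $O(n^{3/2})$
word transfers, an order that no hyper-systolic scheme can improve. The
proof follows single elements around the ring and rests on one rule: a
pair is evaluated at the first stop where one partner has reached or
passed the home of the other. It needs no difference basis and no removal
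of repeated pairings, and it treats all $n$ and $p$ at once.
\end{abstract}

\parindent 0pt
\parskip 10pt

\section{Introduction}

Direct $n$-body simulations, and many correlation problems like them,
require a function to be evaluated on every pair of $n$ data elements. If
the elements sit on $n$ different processors, the two members of each pair
must first be brought together, and passing all data around a ring costs
of order $n^2$ word transfers. Lippert, Seyfried, Bode and Schilling
\cite{LSBS} found that $O(n^{3/2})$ transfers suffice if shifted copies of
the data are stored. Their `hyper-systolic' algorithm achieves this with
only two strides, arranged in a `regular base'. They leave the validity of
this base to the reader.

We know of two lines of argument in the literature:
\begin{itemize}
\item
The arithmetic approach shows, by division with remainder, that the
offsets of the stored copies form a difference basis of an interval, and
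hence of the cyclic group \cite{BG}. The translates of such a basis cover
all pairs \cite{KS,LLL}. Some pairs are covered repeatedly, which the
algorithm then has to allow for \cite{GALLI}.
\item
The grid approach \cite{PLIMPTON,MAKINO} uses the fact that every row of a
processor grid crosses every column. Makino \cite{MAKINO} pointed out that
the exponent $\frac32$ can be had in this way without number theory. His
analysis, however, is for a square grid, with each pair evaluated from
both sides. It does not give the theorem on the regular base with its
operation counts.
\end{itemize}

In this note we prove the full theorem by an argument as direct as the
crossing of a row with a column. We keep the list of pairs of the ordinary
systolic method, which is complete and free of repetitions from the
outset. We then let each element skip most of its stops, and postpone each
evaluation to the next stop that remains. It only has to be checked that
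the partner is present there.

The algorithm and the regular base are those of \cite{LSBS}. Assigning to
each element a set of processors, any two of which meet, is Maekawa's
viewpoint \cite{MAEKAWA}, and our count for the lower bound is his. That
short jumps cannot clear a block of consecutive sites is familiar from
quorum systems \cite{JTHL}. Replicating data in order to take longer
strides is also the principle of \cite{DRISCOLL}, and evaluating a pair
away from both its homes is that of the neutral territory methods
\cite{SNIR,SHAW}. Our contribution is the proof assembled from these
ideas.

Section~\ref{PROBLEM} fixes the problem and section~\ref{STANDARD} recalls
the systolic list of pairs. The theorem is stated and proved in
section~\ref{HYPER}, without appeal to any cited result. In
section~\ref{COMPARE} we compare the proof with the arithmetic one.

\section{The Computational Problem\label{PROBLEM}}

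From an array $\bx=(x_0,\dots,x_{n-1})$ we want to obtain the array $\by$
with entries
\begin{equation}
y_i=\sum_{j\ne i}f(x_i,x_j),\qquad i=0,\dots,n-1.
\label{SUM}
\end{equation}
The function $f$ takes values in an abelian group and obeys
$f(x',x)=\varepsilon f(x,x')$ with a fixed sign $\varepsilon=\pm1$. One
evaluation therefore supplies both terms of a pair.

The machine is a ring of $p\ge2$ processors, numbered modulo $p$. Element
$i$ has a {\em home} processor $h_i$, known in advance, where $x_i$ is
given and $y_i$ is wanted. The homes are arbitrary. We speak of the
{\em fine grained} case if $p=n$ and $h_i=i$.

A {\em shift} of stride $a$ moves every entry of a distributed array of
$n$ words from its processor $q$ to processor $q+a$. As in \cite{LSBS}, it
costs $n$ word transfers whatever the stride.

\section{Standard-Systolic Computation\label{STANDARD}}

One of the two ways around a ring is at most half its length. The members
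of any pair can thus be named $i$ and $j$ so that
\begin{equation}
h_j\equiv h_i+d \pmod p,\qquad 0\le d\le\lfloor p/2\rfloor .
\label{HALF}
\end{equation}
If both namings qualify, we take $i<j$. We call $i$ the {\em traveller} of
the pair.

In the symmetric form of the systolic method (`Half-Orrery', see
\cite{LSBS}), every element walks halfway around the ring in unit steps.
A pair is evaluated when its traveller arrives at the home of the partner.
Each pair is dealt with exactly once, but the number of shifts is of
order~$p$.

\section{The Hyper-Systolic Algorithm\label{HYPER}}

A {\em base} is a sequence of positive integer strides $(a_1,\dots,a_k)$.
Put $s_0=0$ and $s_t=a_1+\dots+a_t$. The {\em route} of element $i$
consists of the {\em stops} $h_i+s_0,\dots,h_i+s_k$, and its length is
$s_k$. A base is {\em valid} if the routes of any two elements have a
common stop. For an integer $K\ge1$, the regular base is
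\begin{equation}
(\,\underbrace{1,\dots,1}_{K}\,,\,\underbrace{K,\dots,K}_{K-1}\,),
\qquad k=2K-1,\qquad s_k=K^2 .
\label{BASE}
\end{equation}

{\bf Theorem.} {\em In the setting of section~\ref{PROBLEM}:
\begin{enumerate}
\item[(a)]
With a valid base of $k$ strides, Eq.~\ref{SUM} can be computed by the $k$
shifts of the base and their $k$ inverses, with $2k$ intermediate arrays
and exactly $n(n-1)/2$ evaluations of $f$.
\item[(b)]
In the fine grained case, every valid base has
$k\ge-\frac12+\sqrt{n-\frac34}$.
\item[(c)]
The regular base is valid whenever $p\le2K^2+1$.
\end{enumerate}}

For $p=n=2K^2$, parts (a) and (c) give the $2n(2\sqrt{n/2}-1)$ word
transfers and the $O(n^{3/2})$ storage asserted in \cite{LSBS}. Part (b)
is their lower bound.

\subsection{Motivation}

Take the fine grained case with $n=32$ and $K=4$. Element $0$ is the
traveller for the partners $1,\dots,16$. At each stop, let it attend to
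those partners whose homes it has just reached or jumped over:
\[
\begin{array}{l|ccccccc}
\mbox{stop}     &1&2&3&4&8&12&16\\ \hline
\mbox{partners} &1&2&3&4&5,\dots,8&9,\dots,12&13,\dots,16
\end{array}
\]
Partner $10$, for instance, is jumped over on the way from $8$ to $12$.
Its own route begins $10,11,12$, so a copy of $x_{10}$ is waiting where
element $0$ lands.

\subsection{The algorithm\label{ALGORITHM}}

Given a valid base, each element makes one round trip:
\begin{enumerate}
\item
The value $x_i$ travels along its route. At each stop, home included, it
leaves a copy of itself and an accumulator set to zero.
\item
Each pair $\{i,j\}$ is evaluated at one common stop. There, $f(x_i,x_j)$
is added to an accumulator of $i$, and $f(x_j,x_i)$ to one of $j$.
\item
A running total retraces the route of $i$ from the last stop to the home,
adding up the accumulators of $i$ on its way.
\end{enumerate}
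Every term of $y_i$ is deposited once on the route of $i$ and collected
once, so the total that arrives home is $y_i$. All elements use the same
strides, so steps 1 and 3 are $k$ shifts each. Apart from $\bx$ and $\by$,
there are $k$ arrays of copies and $k$ arrays of accumulators. This proves
(a).\hfill$\square$

\subsection{A lower bound}

In the fine grained case, each processor holds one entry of $\bx$ and one
of each of its $k$ shifted copies. A given element has at most $k+1$
stops, and finds at most $k$ other elements at each. It has to meet all
the others, so $k(k+1)\ge n-1$. This is (b).\hfill$\square$

\subsection{Regular bases\label{REGULAR}}

Consider a pair with traveller $i$ and partner $j$. The route of $i$ has
length $K^2\ge\lfloor p/2\rfloor$, so it reaches or passes the home of
$j$. {\em Take the first stop at which it has done so.} No stride exceeds
$K$, so this stop lies fewer than $K$ places beyond the home of $j$. The
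route of $j$ begins with $K$ unit steps, so it stops there too. This
proves (c), and with it the theorem.\hfill$\square$

The stop just found is the one to use in step 2. In symbols, let $t$ be
least with $s_t\ge d$, where $d$ is as in Eq.~\ref{HALF}, and put
$r=s_t-d$. Then $0\le r<K$, hence $s_r=r$, and
\begin{equation}
h_i+s_t\equiv h_j+s_r \pmod p .
\end{equation}
Thus copy $t$ of $x_i$ is combined with copy $r$ of $x_j$.

The additive formulation of \cite{LSBS} can be read off as well. For
$1\le d\le\lfloor p/2\rfloor$ we have $d=s_t-s_r=a_{r+1}+\dots+a_t$. Every
$m$ with $1\le m<p$ is therefore a sum of consecutive strides, or $p$
minus such a sum.

\subsection{Coarse grained limit and other machine sizes}

Nothing in the proofs of (a) and (c) refers to the number of elements per
processor. Two elements with the same home are simply a pair with $d=0$.
For any $p\ge2$ and any distribution of the elements, the choice
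$K=\lceil\sqrt{\lfloor p/2\rfloor}\,\rceil$ gives
\begin{equation}
2n(2K-1)<2n\bigl(\sqrt{2p}+1\bigr)
\end{equation}
word transfers. For $p=2K^2$ the left side is the coarse grained count
$2n(2\sqrt{p/2}-1)$ of \cite{LSBS}.

\section{Comparison of the Proofs\label{COMPARE}}

The arithmetic proof starts from the stored arrays and asks which pairs
they contain. Before it has a schedule of evaluations, it takes four
steps:
\begin{enumerate}
\item
write each distance up to $K^2$ as a difference of two offsets;
\item
pass to residues modulo $p$, using both signs;
\item
translate each difference into a processor that holds the given pair;
\item
discard or reweight the pairs that occur more than once.
\end{enumerate}
The proof above starts from the pair and names its processor. Of these
steps it keeps the second, in the form of Eq.~\ref{HALF}, which the
standard-systolic method needs anyway. The first and third are replaced by
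a single comparison: an overshoot is shorter than a stride. The fourth
does not arise, since the same rule that finds the processor is the
schedule.

The arithmetic proof is elementary too, and the two are related. If one
works out $t$ and $r$ for the regular base, division by $K$ reappears. But
the argument of section~\ref{REGULAR} does not need this calculation, and
it uses less about the routes: only that each begins with $K$ unit steps,
has no stride above $K$, and goes halfway around the ring. The long
strides need not be equal. They could even vary from element to element.
The routes would then not be translates of one set, and there would be no
difference basis to speak of, yet any two of them would still meet for the
same reason.

\section{Discussion}

\paragraph{Summary} The hyper-systolic algorithm with the regular base can
be viewed as the symmetric systolic method with most stops omitted. The
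initial unit steps place a copy of every element wherever a traveller may
land after jumping over its home. This observation, one round trip and one
count yield the upper and lower bounds of \cite{LSBS} with their
constants.

\paragraph{Conclusions} The cyclic order of the processors is enough to
establish the regular base, which in the fine grained case is
asymptotically within a factor $\sqrt2$ of the lower bound. The known way
to close this gap does use number theory. Li, Li and Luo \cite{LLL} have
recently shown, starting from Singer's difference sets, that the smallest
difference basis modulo $n$ has $(1+o(1))\sqrt n$ elements, with no
restriction on the strides. We do not address that result here, nor the
computer-generated bases and the timing measurements of \cite{LSBS}.

\end{document}
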